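# Symmetric and Asymmetric Couplings in Little Models with General Spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean field spin glass is studied in which $N$ spins interact through a convex function of the local fields $J^TS$, where $J$ is a Gaussian $N\times N$ matrix. Examples are the positive temperature model of Dean and Ritort and the Little model with any two kinds of bounded spin. We assume invariance under permutations of the sites, spins of bounded mean square, and at most quadratic growth in the fields. We prove that at every temperature the quenched free energy per spin is asymptotically independent of the correlation between $J_{ij}$ and $J_{ji}$. Symmetric, asymmetric and antisymmetric couplings thus give the same free energy, although their annealed free energies can differ. Consequences for ground states and for norms of random matrices are discussed.

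## I. Introduction

In the Sherrington-Kirkpatrick (SK) model [1] only the symmetric part of the coupling matrix enters the energy. This is no longer so when $J$ couples two sets of spins, as in the Little model [2]. If $J$ is symmetric, each random number then appears on two bonds, $S_ix_j$ and $S_jx_i$, and the system could gain energy by correlating $S$ with $x$. Nevertheless the replica analysis of Brunetti, Parisi and Ritort [3] gave the same thermodynamics for symmetric and asymmetric couplings. Dean and Ritort [4] met the same coincidence in simulations of their model with interaction matrix $K=JJ^T$, a Little model in which one set of spins is Gaussian.

Each coincidence has its own explanation. Two identical sets of Ising spins can be compared with two copies of the SK model, and for asymmetric couplings this comparison is proved in [5]. Gaussian spins can be integrated out, after which only the eigenvalues of $K$ matter [6]. Neither explanation applies to two arbitrary kinds of spin, as in generalized Hopfield models [7]. It is therefore natural to ask whether there is any choice of spins for which the free energy detects the symmetry of $J$.

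In this paper we show that, for permutation invariant models with bounded or Gaussian spins, there is none. The result holds for every degree of symmetry, and it extends to convex functions of the local fields with at most quadratic growth.

The closest earlier work is that of Boursier, Chen, Ho, Issa and Mourrat [8], who found the free energy of non-convex vector spin glasses. For bounded spins with product measure it gives one variational formula for each degree of symmetry. The symmetry parameter appears explicitly in these formulas, and to our knowledge it has not been noticed that they all have the same value. The corresponding ground state problem for independent couplings is treated in [9].

Our proof uses no formula for the free energy. We take two copies of the system with suitably correlated disorder and exchange their $x$ spins. This changes the degree of symmetry of the couplings, and we show that it costs no free energy. The exchange is the new step. To control it we borrow four tools:

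- the use of log-concavity at fixed empirical spin distribution, from [8] and the works cited there;
- Panchenko's synchronization theorem [10];
- the idea that synchronized overlaps inherit the symmetries of the model, used for convex models in [11];
- the pinning argument of [12].

## II. The model

The matrix $J$ is centered Gaussian with

$$
\mathbb E\,J_{ij}J_{kl}=\frac1N\left(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk}\right),\qquad -1\le\eta\le1 . \tag{1}
$$

This is the elliptic ensemble [13]. The matrix is symmetric for $\eta=1$, has independent entries for $\eta=0$, and is antisymmetric for $\eta=-1$.

The spins $S_i$ take values in $\mathbb R^d$, and a configuration $S$ is regarded as an $N\times d$ matrix. For arrays of equal shape, $A\cdot A'$ is the sum of the products of corresponding entries, and $|A|^2=A\cdot A$. We set

$$
Z=\int\mu(dS)\,\exp\Phi(J^TS),\qquad p_N(\eta)=\frac1N\,\mathbb E\ln Z , \tag{2}
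$$

with the temperature included in $\Phi$. Given a constant $C\ge1$, the pair $(\mu,\Phi)$ is called *admissible* if

1. $\mu$ is a probability measure on $\{|S|^2\le CN\}$;
2. $\Phi$ is convex and $|\Phi(h)|\le C(N+|h|^2)$;
3. $\mu$ and $\Phi$ are invariant under permutations of the sites.

The measure $\mu$ need not be a product or be even, so it may contain an external field or a mean field ferromagnetic term.

**Theorem.** *There is a sequence $\epsilon_N\to0$, depending only on $C$ and $d$, such that*

$$
|p_N(\eta)-p_N(0)|\le\epsilon_N
$$

*for every $\eta\in[-1,1]$ and every admissible pair.*

The $K>0$ model of [4] has Ising spins and $\Phi(h)=\beta|h|^2/2$. The general Little model is

$$
Z=\int\mu(dS)\,\nu(dx)\,\exp(\beta\,S\cdot Jx), \tag{3}
$$

for which $\Phi(h)=\ln\int\nu(dx)\,e^{\beta x\cdot h}$. This $\Phi$ satisfies conditions 2 and 3 if the $x_i$ are independent standard Gaussians, or if $\nu$ is any permutation invariant probability measure on a ball of radius $O(\sqrt N)$.

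The theorem has no annealed counterpart. For Ising spins the field $J^TS$ has covariance $I+\eta SS^T/N$, so in the $K>0$ model

$$
\mathbb EZ=(1-\beta)^{-(N-1)/2}\,\bigl(1-\beta(1+\eta)\bigr)^{-1/2}.
$$

This diverges at $\beta=1/2$ for symmetric couplings, but only at $\beta=1$ for independent ones. It is also essential that the measure in (3) does not tie $x$ to $S$. Imposing $x=S$ gives an SK model whose energy has variance $(1+\eta)N$.

The $K<0$ model of [4] has concave $\Phi$ and is not admissible. There the agreement of $\eta=0$ and $\eta=1$ follows from the spectral argument mentioned above. In both cases $JJ^T$ is orthogonally invariant, and its spectrum converges without outliers to the same density, positive on $(0,4)$. Building the two matrices on the same eigenvectors makes their difference tend to zero in norm.

## III. The Constrained Model

We first reduce the theorem to a model in which the empirical distributions of $S$ and of $x$ are fixed. Throughout Secs. III–V the constants $C$, $d$ and a mesh $\delta\in(0,1)$ are fixed. Terms $o(N)$ are uniform in the admissible pair and in all the sets of configurations that appear.

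### A. Some standard estimates

We may write $J=G\cos\theta+G^T\sin\theta$, where $\eta=\sin2\theta$, $|\theta|\le\pi/4$, and $G$ has independent entries of variance $1/N$. The operator norm satisfies $\mathbb E\|G\|\le2$ and $\mathbb P(\|G\|>2+t)\le e^{-Nt^2/2}$ [14]. Since $\|J\|\le\sqrt2\|G\|$,

$$
\mathbb P(\|J\|>5)\le e^{-N}. \tag{4}
$$

For $E\subset\delta\mathbb Z^D$ and any $B,\lambda>0$ one has

$$
\#\{\omega\in E^N:\ |\omega|^2\le BN\}\le e^{\lambda BN}\Bigl(\sum_{y\in E}e^{-\lambda|y|^2}\Bigr)^N . \tag{5}
$$

In particular the ball $|\omega|^2\le BN$ contains $e^{O(N)}$ lattice configurations.

An *orbit* is the set of all site permutations of one lattice configuration. For fixed $B$ and $D$ the ball contains only $e^{o(N)}$ orbits. Indeed, at most $BN/r^2$ sites have $|\omega_i|>r$, while $O(r^D)$ lattice points have norm at most $r$. Taking $r=N^{1/(D+2)}$ shows that a configuration takes $O(N^{D/(D+2)})$ distinct values. Each value and its multiplicity can be chosen in polynomially many ways.

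### B. Reduction to orbits

Suppose $\|J\|\le5$, so that only fields with $|h|\le5\sqrt{CN}$ occur in (2). On the ball of twice this radius, $\Phi$ is convex and $O(N)$. Its subgradients on the smaller ball therefore satisfy $|x|^2\le BN$, for some $B\ge C$ depending only on $C$. On the smaller ball we thus have

$$
\Phi(h)=\max_{|x|^2\le BN}\,[\,x\cdot h-\Phi^*(x)\,], \tag{6}
$$

where the Legendre transform $\Phi^*$ is permutation invariant and bounded below.

Round every coordinate of $S$ and $x$ towards zero to a multiple of $\delta$. This keeps both in the ball $|\cdot|^2\le BN$ and changes $S\cdot Jx$ by at most $10\delta\sqrt{dB}\,N$.

For an orbit $U$ in this ball, let $e^{u_U}$ be the $\mu$-measure of the configurations that round to a given point of $U$. For an orbit $V$, let $u'_V$ be the supremum of $-\Phi^*$ over the points of the ball that round to a given point of $V$. The value $-\infty$ is allowed. Define

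$$
L_{UV}(J)=\ln\sum_{S\in U}\exp\Bigl(\max_{x\in V}S\cdot Jx\Bigr). \tag{7}
$$

As there are $e^{o(N)}$ orbits, sums and maxima over orbits are interchangeable up to a factor $e^{o(N)}$. Hence

$$
\ln Z=\max_{U,V}\,[\,u_U+u'_V+L_{UV}(J)\,]+O(\delta N)+o(N),
$$

where the constant in $O(\delta N)$ depends only on $C$ and $d$.

Each $L_{UV}$ is a Lipschitz function of the standard Gaussians $\sqrt NG_{ij}$, with constant $B\sqrt{2N}$. By Gaussian concentration and a union bound, all the $L_{UV}$ are within $\delta N$ of their means with probability tending to one. The complementary event and the event in (4) contribute $o(N)$ to $\mathbb E\ln Z$, because $|\ln Z|\le CN(1+C\|J\|^2)$. We obtain, uniformly in $\eta$,

$$
Np_N(\eta)=\max_{U,V}\,[\,u_U+u'_V+\mathbb EL_{UV}\,]+O(\delta N)+o(N). \tag{8}
$$

Now fix $U,V$ and write $\ell(\eta)=\mathbb EL_{UV}$. In the next two sections we prove that

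$$
\ell(\eta)\le\ell(\eta')+o(N) \tag{9}
$$

for every fixed pair $\eta,\eta'$ satisfying

$$
|\eta-\eta'|\le1-\rho,\qquad\text{where }\rho=\max(|\eta|,|\eta'|). \tag{10}
$$

This implies the theorem. Condition (10) is symmetric in $\eta$ and $\eta'$, and every point of $(-1,1)$ is joined to $0$ by finitely many such steps. Thus $\ell(\eta)=\ell(0)+o(N)$ for each $\eta\in(-1,1)$. The representation of $J$ in terms of $G$ gives $|\ell(\eta)-\ell(\eta')|\le3BN|\theta-\theta'|$, so the convergence is uniform on $[-1,1]$. The weights in (8) do not depend on $\eta$, and the theorem follows on letting $N\to\infty$ and then $\delta\to0$.

## IV. The Two Copy Model

Say that a centered Gaussian matrix has *type* $(v,w)$ if its covariance is $(v\,\delta_{ik}\delta_{jl}+w\,\delta_{il}\delta_{jk})/N$. Such a matrix exists whenever $|w|\le v$. By (10) we may take independent matrices $J^0$ of type $(\rho,\eta')$ and $A^1,A^2$ of type $(1-\rho,\eta-\eta')$. We put

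$$
J^a=J^0+A^a,\qquad a=1,2. \tag{11}
$$

Each $J^a$ has the law (1) with parameter $\eta$. The parameter $\eta'$ appears only as the correlation of $J^1_{ij}$ with $J^2_{ji}$.

It is convenient to turn the sum in (7) into a maximum. Let $g^a_S$, for $a=1,2$ and $S\in(\delta\mathbb Z^d)^N$, be independent standard Gumbel variables shifted to have mean zero. Their density is log-concave, and for any numbers $e_S$,

$$
\mathbb E\max_{S\in U}(e_S+g^a_S)=\ln\sum_{S\in U}\exp e_S .
$$

Write $\sigma^a=(S^a,x^a)\in U\times V$ and $\omega=(\sigma^1,\sigma^2)$. For $\Omega\subset(U\times V)^2$ define

$$
H_0(\omega)=\sum_aS^a\cdot J^ax^a,\qquad Y(\omega)=g^1_{S^1}+g^2_{S^2},\qquad W_0(\Omega)=\max_{\Omega}\,(H_0+Y). \tag{12}
$$

The unrestricted maximum $W=W_0((U\times V)^2)$ separates into two terms, so $\mathbb EW=2\ell(\eta)$.

There are positive constants $c_1,c_2$, depending only on $B$, such that for every nonempty $\Omega$

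$$
\mathbb P\bigl(|W_0(\Omega)-\mathbb EW_0(\Omega)|>tN\bigr)\le c_1e^{-c_2t^2N},\qquad0<t\le1 . \tag{13}
$$

To see this, first apply Gaussian concentration at fixed $g$, using $\operatorname{Var}H_0(\omega)\le8B^2N$. The conditional mean is a $\sqrt2$-Lipschitz function of finitely many Gumbel variables. A log-concave law on the line satisfies a Poincaré inequality, so this function has exponential tails with constants independent of the dimension [14].

### A. Balanced configurations

Let $T$ exchange the two copies, $T(\sigma^1,\sigma^2)=(\sigma^2,\sigma^1)$. We call $\omega$, and also its orbit, *balanced* if $T\omega$ is a site permutation of $\omega$. Equivalently, the numbers

$$
n(y,y')=\#\{i:\ \sigma^1_i=y,\ \sigma^2_i=y'\}
$$

are symmetric in $y$ and $y'$.

**Lemma 1.** *Let $\epsilon>0$. For all large $N$, and for any law on $U\times V$, two independent samples $\sigma^1,\sigma^2$ have the following property with probability at least $e^{-\epsilon N}$. There is a $\tau\in U\times V$ with $|\tau-\sigma^2|^2\le\epsilon N$ such that $(\sigma^1,\tau)$ is balanced.*

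*Proof.* Whenever $n(y,y')>n(y',y)$, choose $n(y,y')-n(y',y)$ of the sites carrying $(y,y')$ and change their second entry to $y$. The resulting pair $(\sigma^1,\tau)$ is balanced. In particular $\tau$ is a permutation of $\sigma^1$, so it belongs to $U\times V$. Moreover

$$
|\tau-\sigma^2|^2=\Delta:=\sum_{y,y'}\bigl(n(y,y')-n(y',y)\bigr)_+\,|y-y'|^2 .
$$

We must show that $\mathbb P(\Delta\le\epsilon N)\ge e^{-\epsilon N}$.

Split a sample as $\sigma=\sigma^>+\sigma^<$, where $\sigma^>$ retains the entries with $|\sigma_i|>r$ and vanishes elsewhere. Use (5) with $E=\{0\}\cup\{|y|>r\}$, choosing first $\lambda$ small and then $r$ large. This ensures that $\sigma^>$ takes at most $e^{\epsilon N/3}$ values. Each $\sigma^<_i$ takes at most $q$ values, with $q$ independent of $N$.

For any sites $i,i_1,\dots,i_m$, the chain rule for mutual information gives

$$
\sum_{k=1}^m I\bigl(\sigma^<_i;\sigma^<_{i_k}\,\big|\,\sigma^>,\sigma^<_{i_1},\dots,\sigma^<_{i_{k-1}}\bigr)\le\ln q .
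$$

Averaging over the sites, we find a set $\Lambda$ of fewer than $m$ sites such that $F=(\sigma^>,\sigma^<_\Lambda)$ satisfies

$$
N^{-2}\sum_{ij}I(\sigma^<_i;\sigma^<_j\,|\,F)\le\frac{\ln q}{m}.
$$

By Markov's inequality, the values $f$ for which

$$
N^{-2}\sum_{ij}I(\sigma^<_i;\sigma^<_j\,|\,F=f)\le\frac{2\ln q}{m} \tag{14}
$$

have total probability at least $1/2$. One of them therefore has probability at least $\frac12q^{-m}e^{-\epsilon N/3}$.

Condition both samples on $F=f$ for this value. They remain independent and identically distributed. They also coincide wherever either has a large entry, so $\Delta$ may be computed from the truncated samples $\sigma^<$, as we now do.

Let $\pi_i$ and $\pi_{ij}$ be the conditional one-site and two-site marginals of $\sigma^<$. The mean of $n(y,y')$ is $\sum_i\pi_i(y)\pi_i(y')$, which is symmetric in $y,y'$. By Pinsker's inequality, Jensen's inequality and (14),

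$$
\operatorname{Var}n(y,y')=\sum_{ij}\bigl[\pi_{ij}(y,y)\pi_{ij}(y',y')-\pi_i(y)\pi_j(y)\pi_i(y')\pi_j(y')\bigr]\le2N^2\sqrt{\frac{\ln q}{m}} .
$$

The conditional mean of $\Delta$ is thus at most $12r^2q^2N(m^{-1}\ln q)^{1/4}$. For a sufficiently large fixed $m$ this is below $\epsilon N/2$. Hence

$$
\mathbb P(\Delta\le\epsilon N)\ge\tfrac18\,q^{-2m}e^{-2\epsilon N/3},
$$

which exceeds $e^{-\epsilon N}$ for large $N$. ∎

### B. The cost of balancing

**Lemma 2.** *With the maximum taken over the balanced orbits $\Omega\subset(U\times V)^2$,*

$$
2\ell(\eta)\le\max_\Omega\mathbb EW_0(\Omega)+o(N).
$$

*Proof.* Let $\sigma^a$ maximize $S\cdot J^ax+g^a_S$ over $U\times V$, with ties broken by a fixed ordering. Given $J^0$, the two maximizers are independent and identically distributed. The event of Lemma 1 therefore has probability at least $e^{-\epsilon N}$.

On that event write $\tau=(S^2+z,x')$, where $z$ is a lattice vector with $|z|^2\le\epsilon N$. By (5) with $\lambda=\epsilon^{-1/2}$, there are at most $e^{\kappa(\epsilon)N}$ such vectors, where $\kappa(\epsilon)\to0$ as $\epsilon\to0$.

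Let $W_0^z(\Omega)$ be defined as in (12), but with $g^2_{S^2}$ replaced by $g^2_{S^2-z}$. For fixed $z$ it has the same law as $W_0(\Omega)$. The shifted Gumbel term at $(\sigma^1,\tau)$ equals the original one at $(\sigma^1,\sigma^2)$. If also $\|J^2\|\le5$, it follows that

$$
W\le\max_{\Omega,z}W_0^z(\Omega)+10\sqrt{B\epsilon}\,N. \tag{15}
$$

Fix $t\in(0,1]$ and take $\epsilon<1$ so small that $\epsilon+\kappa(\epsilon)<c_2t^2$. Consider the event that $\|J^2\|>5$, or that $W$ or some $W_0^z(\Omega)$ differs from its mean by more than $tN$. By (4) and (13) its probability is at most

$$
e^{-N}+e^{(\kappa(\epsilon)-c_2t^2)N+o(N)},
$$

which is less than $e^{-\epsilon N}$ for large $N$. Some outcome outside this event therefore satisfies (15), and so

$$
2\ell(\eta)\le\max_\Omega\mathbb EW_0(\Omega)+(2t+10\sqrt{B\epsilon})N .
$$

Both $t$ and $\epsilon$ may be taken arbitrarily small. ∎

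## V. The Exchanged Model

Construct a second, independent pair $\hat J^1,\hat J^2$ as in (11), with $\eta$ and $\eta'$ interchanged. Writing $\bar a=3-a$, define

$$
H_1(\omega)=\sum_aS^a\cdot\hat J^ax^{\bar a},\qquad W_1(\Omega)=\max_\Omega\,(H_1+Y).
$$

The unrestricted maximum again separates, now into the systems $(S^1,x^2)$ and $(S^2,x^1)$. Each has symmetry parameter $\eta'$. Consequently, for every $\Omega$,

$$
\mathbb EW_1(\Omega)\le2\ell(\eta'). \tag{16}
$$

It remains to compare $W_0$ with $W_1$ on a balanced orbit.

### A. The two covariances

Regard $\omega$ as an $N\times D$ matrix with $D=4d$, and $T$ as a $D\times D$ permutation matrix. The overlap $R=\omega^T\tilde\omega/N$ of two configurations satisfies $|R|\le4B$. It consists of the $d\times d$ blocks

$$
Q_{ab}=\frac{(S^a)^T\tilde S^b}{N},\quad P_{ab}=\frac{(x^a)^T\tilde x^b}{N},\quad M_{ab}=\frac{(S^a)^T\tilde x^b}{N},\quad M'_{ab}=\frac{(x^a)^T\tilde S^b}{N}.
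$$

The map $R\mapsto TRT$ replaces the indices $a,b$ by $\bar a,\bar b$.

Put $v_{aa}=1$, $v_{a\bar a}=\rho$, $w_{aa}=\eta$ and $w_{a\bar a}=\eta'$. Then

$$
N\,\mathbb EJ^a_{ij}J^b_{kl}=v_{ab}\,\delta_{ik}\delta_{jl}+w_{ab}\,\delta_{il}\delta_{jk},
$$

and the same holds for $\hat J$ with $w_{a\bar b}$ in place of $w_{ab}$. It follows that $\mathbb EH_k(\omega)H_k(\tilde\omega)=N\xi_k(R)$, where

$$
\xi_0(R)=\sum_{ab}\bigl[v_{ab}\,Q_{ab}\cdot P_{ab}+w_{ab}\,M_{ab}\cdot M'_{ab}\bigr], \tag{17}
$$

$$
\xi_1(R)=\sum_{ab}\bigl[v_{ab}\,Q_{ab}\cdot P_{\bar a\bar b}+w_{ab}\,M_{ab}\cdot M'_{\bar a\bar b}\bigr]. \tag{18}
$$

The second term of (18) first appears as $w_{a\bar b}\,M_{a\bar b}\cdot M'_{\bar ab}$, and we have renamed $\bar b$ as $b$.

Both functions are invariant under $R\mapsto TRT$. Comparing them term by term gives

$$
|\xi_1(R)-\xi_0(R)|\le c\,|R-TRT|, \tag{19}
$$

with $c$ depending only on $B$. The two models thus have the same covariance at every overlap which respects the exchange symmetry. We next show that this symmetry is not spontaneously broken.

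### B. Symmetry of the overlap

Fix a balanced orbit $\Omega$. The self-overlap has the same value $R_*$ throughout $\Omega$, and $TR_*T=R_*$.

Let $\mathcal G$ be the countable family of functions

$$
\Gamma(R)=\prod_{j=1}^m\lambda_j^TR^{\circ p}\lambda_j,\qquad m,p\ge1,\quad\lambda_j\in\mathbb Q^D,
$$

where $R^{\circ p}$ is the entrywise power. Each factor is a scalar product of tensors built from $\omega$ and $\tilde\omega$, so each $\Gamma$ is a covariance. The family is preserved by $R\mapsto TRT$. We use the following result.

**Synchronization theorem** (Panchenko [10]). *Let $(R^{ll'})_{l,l'\ge1}$ be a bounded random array of $D\times D$ blocks, symmetric and positive semidefinite as an infinite matrix, with constant diagonal blocks. Suppose that its law is invariant under finite permutations of the indices. Suppose also that*

$$
n\,\mathbb E\bigl[f\,\Gamma(R^{1,n+1})\bigr]=\mathbb Ef\;\mathbb E\,\Gamma(R^{12})+\sum_{l=2}^n\mathbb E\bigl[f\,\Gamma(R^{1l})\bigr] \tag{20}
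$$

*for all $n\ge2$, all $\Gamma\in\mathcal G$ and all bounded continuous functions $f$ of $(R^{ll'})_{l,l'\le n}$. Then $R^{12}=\Psi(\operatorname{tr}R^{12})$ almost surely, for a nonrandom function $\Psi$.*

The Ghirlanda-Guerra identities (20) [15] are usually obtained by averaging over the strengths of a perturbation. That would destroy the exchange symmetry, so we need them at fixed strengths.

Choose weights $c_\Gamma>0$, equal for $\Gamma(R)$ and $\Gamma(TRT)$, with

$$
\sum_\Gamma c_\Gamma\max_{|R|\le4B}|\Gamma(R)|\le1 .
$$

Let $X_\Gamma$ be centered Gaussian fields on $\Omega$ with covariances $\sqrt N\,c_\Gamma\Gamma(R)$, independent of each other and of everything else. Their sum $X$ has variance at most $\sqrt N$. For $\gamma>0$ and $0\le s\le1$ put

$$
\mathcal H=\gamma\bigl(\sqrt{1-s}\,H_0+\sqrt s\,H_1+Y\bigr)+X .
$$

Let $\langle\cdot\rangle$ be the average over independent replicas drawn from $\Omega$ with weights proportional to $e^{\mathcal H}$, and let $R^{ll'}$ be their overlaps.

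**Lemma 3.** *For fixed $\gamma$, $\ \mathbb E\langle|R^{12}-TR^{12}T|\rangle\to0$ uniformly in $s$ and in the balanced orbit.*

*Proof.* The joint law of all the fields is invariant under site permutations, and these act transitively on $\Omega$. Fixing $\omega_0\in\Omega$, we therefore have, for any test function $\psi$,

$$
\mathbb E\langle\psi(X_\Gamma(\omega))\rangle=|\Omega|\;\mathbb E\bigl[\psi(X_\Gamma(\omega_0))\,\mathcal P\bigr],\qquad\mathcal P=\frac{e^{\mathcal H(\omega_0)}}{\sum_{\omega\in\Omega}e^{\mathcal H(\omega)}} . \tag{21}
$$

Write $X_\Gamma$ as a linear function of a standard Gaussian vector $\zeta$. The rest of $\mathcal H$ is a linear function of finitely many Gaussian and Gumbel variables, independent of $\zeta$, whose joint density is log-concave. The weight $\mathcal P$ is jointly log-concave in all these variables, because the logarithm of a sum of exponentials is convex.

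By Prékopa's theorem [16], $\mathbb E[\mathcal P\,|\,\zeta]$ is log-concave in $\zeta$. The right side of (21) is thus an average of $\psi(X_\Gamma(\omega_0))$ under a law for $\zeta$ which has a log-concave density relative to the standard Gaussian. By the Brascamp-Lieb inequality [16], the variance of a linear function under such a law is at most its Gaussian variance. Hence

$$
\mathbb E\bigl\langle(X_\Gamma-\mathbb E\langle X_\Gamma\rangle)^2\bigr\rangle\le\sqrt N . \tag{22}
$$

Let $f$ be a function of the overlaps of $n$ replicas, and evaluate $X_\Gamma$ on the first replica. Gaussian integration by parts gives

$$
\mathbb E\langle fX_\Gamma\rangle=\sqrt N\,c_\Gamma\,\mathbb E\Bigl\langle f\Bigl[\Gamma(R_*)+\sum_{l=2}^n\Gamma(R^{1l})-n\,\Gamma(R^{1,n+1})\Bigr]\Bigr\rangle ,
$$

$$
\mathbb E\langle X_\Gamma\rangle=\sqrt N\,c_\Gamma\bigl[\Gamma(R_*)-\mathbb E\langle\Gamma(R^{12})\rangle\bigr].
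$$

Subtract $\mathbb E\langle f\rangle$ times the second line from the first and use (22). This shows that (20) holds under $\mathbb E\langle\cdot\rangle$ with an error of at most $N^{-1/4}\sup|f|/c_\Gamma$.

Now take any sequence of sizes $N\to\infty$, balanced orbits and values of $s$. Pass to a subsequence along which the overlap array converges in law. The limit satisfies the hypotheses of the synchronization theorem, so $R^{12}=\Psi(\operatorname{tr}R^{12})$ almost surely.

The exchange $T$ maps $\Omega$ onto itself and preserves the laws of the independent fields $H_0$, $H_1$, $Y$ and $X$. Hence $TR^{12}T$ has the same law as $R^{12}$, at finite $N$ and in the limit. The two matrices also have the same trace. In the limit we therefore have

$$
TR^{12}T=\Psi(\operatorname{tr}R^{12})=R^{12}
$$

almost surely. As the sequence was arbitrary, the lemma follows. ∎

### C. Comparison of the two models

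Let $\varphi(s)=\mathbb E\ln\sum_\Omega e^{\mathcal H}$. Since $\xi_0(R_*)=\xi_1(R_*)$, integration by parts gives

$$
\varphi'(s)=-\frac{\gamma^2N}{2}\,\mathbb E\bigl\langle\xi_1(R^{12})-\xi_0(R^{12})\bigr\rangle .
$$

By (19) and Lemma 3, $\varphi(1)-\varphi(0)=o(N)$ for each fixed $\gamma$.

By Jensen's inequality, the field $X$ raises $\varphi$ by between $0$ and $\sqrt N/2$. Therefore

$$
0\le\frac{\varphi(k)}{\gamma}-\mathbb EW_k(\Omega)\le\frac{\ln|\Omega|+\sqrt N/2}{\gamma},\qquad k=0,1,
$$

where $\ln|\Omega|=O(N)$ by (5). Letting $N\to\infty$ and then $\gamma\to\infty$, we obtain $\mathbb EW_0(\Omega)=\mathbb EW_1(\Omega)+o(N)$ uniformly over balanced orbits. Together with Lemma 2 and (16), this gives

$$
2\ell(\eta)\le\max_\Omega\mathbb EW_0(\Omega)+o(N)\le\max_\Omega\mathbb EW_1(\Omega)+o(N)\le2\ell(\eta')+o(N).
$$

This is (9), and the theorem is proved. ∎

## VI. Ground States

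**Corollary.** *Let $U$ and $V$ be nonempty compact permutation invariant subsets of $\{|S|^2\le CN\}$, and let*

$$
e_N(\eta)=\frac1N\,\mathbb E\max_{S\in U,\ x\in V}S\cdot Jx .
$$

*For fixed $C$ and $d$, $\ e_N(\eta)-e_N(0)\to0$ uniformly in $U$, $V$ and $\eta\in[-1,1]$.*

*Proof.* Round $U$ to the lattice of mesh $\delta$ as in Sec. III. The rounded set has at most $e^{c(\delta)N}$ points. Let $\mu$ be uniform on it, and take $\Phi(h)=\beta\max_{x\in V}x\cdot h$. This pair is admissible with a constant depending on $C$ and $\beta$, and

$$
|p_N(\eta)/\beta-e_N(\eta)|\le c(\delta)/\beta+O(\delta).
$$

Apply the theorem, then let $\beta\to\infty$ and finally $\delta\to0$. ∎

As a first example let $1\le q\le2\le p\le\infty$, and let $q'$ be the exponent conjugate to $q$. Take for $V$ the $\ell_p$ ball of radius $N^{1/p}$, and for $U$ the $\ell_{q'}$ ball of radius $N^{1/q'}$. Both lie in the Euclidean ball of radius $\sqrt N$, and

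$$
e_N(\eta)=N^{1/p-1/q}\,\mathbb E\|J\|_{p\to q}.
$$

This quantity is bounded away from zero, as one sees by taking $x=(1,\dots,1)$. In this range of exponents, symmetric and antisymmetric Gaussian matrices thus have the same expected norm, to leading order, as a matrix with independent entries.

As a second example take $U=V=\{0,1\}^N$. Here the independent Gaussian entries may be replaced by random signs in the usual way [17]. For the free energy at inverse temperature $\beta$, the third derivative with respect to each unit variance entry is $O(\beta^2N^{-3/2})$. The whole replacement therefore costs $O(\beta^2\sqrt N)$, the diagonal contributes $O(\sqrt N)$, and the ground state differs from the free energy by $O(N/\beta)$.

It follows that the expected largest sum over a submatrix of a random sign matrix is the same, up to $o(N^{3/2})$, whether the signs are independent, symmetric or antisymmetric. These three cases describe a random bipartite graph, a random graph and a random tournament.

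## VII. Conclusions

We have shown that the agreement between symmetric and asymmetric couplings found in [3,4] holds for all admissible models and for every degree of symmetry. The mechanism is contained in (17) and (18). In a balanced pair of copies, the correlation of $J_{ij}$ with $J_{ji}$ inside one copy can be traded for the same correlation between the copies. No assumption on the pattern of replica symmetry breaking is needed. Whenever the limiting free energy of an admissible model is known for independent couplings, it is now known for the whole elliptic ensemble.

The main restriction is convexity. It is used in (6) to make the energy linear in the disorder, on which the variance bound (22) depends. We have not treated nonconvex $\Phi$, apart from the quadratic case in Sec. II. It would be interesting to know, for example, whether the Ising perceptron with a symmetric pattern matrix has the usual free energy.

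Two other questions remain. The proof gives no rate for $\epsilon_N$, and so says nothing about finite size quantities at the critical point, such as the parameters $B$ and $G$ measured in [4]. We also do not know whether permutation invariance is necessary, or whether the corollary holds for arbitrary subsets of the ball.
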